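\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ICd}{IC_{\mathrm{det}}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Finite Littlestone Dimension Implies Linear\\ Output Entropy and Zero Information Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every class of Littlestone dimension $d\geq1$ has a deterministic PAC learner whose output has entropy at most $40d$, for all distributions and sample sizes. This is optimal up to the constant, and the learner's sample complexity is nearly linear in $d$. Pradeep, Nachum and Gastpar had bounded the information complexity by about $2^d$. The same learner lowers the best known list size for replicable learning from $2^{O(d\log d)}$ to the optimal $2^{O(d)}$. For randomized learners we show that the information complexity is zero. At fixed small error, revealing at most $\beta\leq1$ bits takes $d^2/\beta$ examples in the worst case, up to logarithmic factors.
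\end{abstract}

\section{Introduction}

How much must a learning algorithm remember about its data? For a training sample $S$ and an algorithm $\A$, a natural measure is the mutual information
\begin{align}
I(S;\A(S)).
\end{align}
It controls the generalization error~\cite{XR,BMNSY}, and for a deterministic algorithm it equals the entropy of the output.

Whether this quantity can be kept bounded is decided by the Littlestone dimension $d$ of the hypothesis class, which is its optimal mistake bound in online learning~\cite{Lit}. Classes of infinite dimension, such as thresholds on the real line, require unbounded information~\cite{LM,MSS}. Pradeep, Nachum and Gastpar~\cite{PNG} showed that $2^d+\log(d+1)+O(1)$ bits suffice when $d$ is finite, and asked how far the bound can be lowered.

Their approach starts from a globally stable learner, one that returns some accurate hypothesis with probability at least $\eta$, and spends about $\log(1/\eta)$ bits. The best estimate we know of is due to Blondal, Hatami, Lalov and Tretiak~\cite{BHLT}. It confines the output to a list of $(d+2)^d$ hypotheses, which corresponds to $O(d\log d)$ bits. Lists of size $2^{\Omega(d)}$ are sometimes necessary~\cite{CCMY}.

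We close this gap. Theorem~\ref{thm:main} gives a deterministic algorithm that retains at most $40d$ bits and learns to accuracy $\epsilon$ with confidence $1-\delta$ from
\begin{align}\label{eq:sample}
O\!\left(\frac{d\log(2d)+\log(1/\delta)}{\epsilon}\right)
\end{align}
examples. When the VC dimension equals $d$, no learner can improve on \eqref{eq:sample} by more than a factor $O(\log(2d))$, however much information it uses~\cite{UML}. The sample size in~\cite{PNG} is doubly exponential in $d$. Our algorithm also achieves list size $2^{O(d)}$ (Corollary~\ref{cor:list}).

Theorem~\ref{thm:ic} then answers the question of~\cite{PNG}. The worst-case information complexity is $\Theta(d)$ for deterministic algorithms. If randomization is allowed, as it is in~\cite{PNG}, the information complexity of every class of finite Littlestone dimension is $0$. Vanishing information has a price in examples, which we determine up to logarithmic factors at fixed accuracy.

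Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} gives the definitions. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:trade} treats the trade-off between information and sample size.

\section{Related Work}\label{sec:rel}

Global stability was introduced by Bun, Livni and Moran~\cite{BLM}, with $1/\eta$ doubly exponential in $d$. Its equivalence with list replicability is due to~\cite{CMY}. Besides the list size $(d+2)^d$, the paper~\cite{BHLT} obtains $2^{O(dv^*)}$, where $v^*$ is the dual VC dimension; both bounds are for countable domains. Zhang~\cite{Zha} gives better values for finite classes with $d\leq3$, and bounds in terms of the sizes of the class and the domain. The lower bound in Theorem~\ref{thm:ic} is the topological argument of~\cite{CCMY}, restated for entropy.

The closest work in technique is the private learner of Moran and Yan~\cite{MY}, which uses $O(d\log d)$ examples and improves on~\cite{GGKM,Lyu}. They rank a hypothesis by the Littlestone dimension that survives when a few of its labels are prescribed, and they add a bonus for rank to the empirical score. They also show that the majority vote of a \emph{good} family, in the sense of~\cite{MS}, has higher rank. Our construction has the same outline, with two new ingredients.

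First, our rank tolerates errors. In~\cite{MY}, a vote gains one unit of rank if its minorities have relative size $O(1/d)$, and finding such a vote costs a factor $d^{O(d)}$. Here a vote in a family of dimension $t$ gains $t$ units and may have minorities of order $t/d$. The cost becomes $\prod_t O(d/t)=2^{O(d)}$. Second, we apply the vote to the output distribution of the learner itself. A ghost sample argument then bounds the entropy at every sample size.

The encoding in Lemma~\ref{lem:dim} is the expert construction of~\cite{BPS}. A potential defined by an infimum over trees, and bounded by counting approximate paths, is also used for sample compression in~\cite{SSC}.

\section{Preliminaries}\label{sec:pre}

\subsection{Information Complexity of Learning}

A hypothesis is a function $h:\X\to\{0,1\}$, and a sample is a finite sequence of examples $(x,y)\in\X\times\{0,1\}$. We write $\err_S(h)$ for the \emph{number} of examples in $S$ that $h$ mislabels, and $L_D(h)=\Pr_{(x,y)\sim D}[h(x)\neq y]$. A distribution $D$ is realizable by a class $\HH$ if $L_D(h)=0$ for some $h\in\HH$.

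An algorithm $\A$ \emph{PAC learns} $\HH$ if for all $\epsilon,\delta\in(0,1)$ there is $m(\epsilon,\delta)$ such that $\Pr_{S\sim D^m}[L_D(\A(S))<\epsilon]\geq1-\delta$ for all realizable $D$ and all $m\geq m(\epsilon,\delta)$. As in~\cite{PNG}, the output may lie outside $\HH$ and running time is unrestricted.

\begin{definition}
The information complexity of $\HH$ is
\begin{align}
IC(\HH)=\inf_{\A}\,\sup_{m}\,\sup_{D}\,I(S;\A(S)),
\end{align}
where $\A$ ranges over PAC learners for $\HH$, $D$ over realizable distributions, and $S\sim D^m$. Restricting $\A$ to deterministic learners defines $\ICd(\HH)$.
\end{definition}

In~\cite{PNG} the supremum over $m$ stands outside the infimum. Our quantity is at least as large, so our upper bounds apply to theirs.

Logarithms written $\log$ are binary. All sets and maps that occur are assumed measurable. This is no restriction when $\X$ is countable, and none of the bounds depends on $\X$.

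\subsection{The Littlestone Dimension}

A \emph{tree} is a complete binary tree whose internal nodes carry points of $\X$. A path from the root to a leaf is read as a sample, with the label of each point recording the direction taken. A class $\G$ shatters the tree if every path is labeled by some member of $\G$. The largest depth of a shattered tree is the Littlestone dimension $\Ldim(\G)$, or just the dimension of $\G$. The empty class has dimension $-1$, and a class of dimension $0$ has exactly one member.

We use three standard facts about a class $\G$ of finite dimension $t\geq1$~\cite{Lit,UML}.
\begin{enumerate}
\item[(F1)] For each $x$, at least one of the classes $\{g\in\G:g(x)=y\}$, $y\in\{0,1\}$, has dimension less than $t$.
\item[(F2)] A deterministic online algorithm, the SOA, makes at most $t$ mistakes on every sequence labeled by a member of $\G$.
\item[(F3)] $\G$ labels any sequence of $M\geq t$ points in at most $(eM/t)^t$ ways (Sauer--Shelah).
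\end{enumerate}

\subsection{A Rank That Tolerates Errors}

Fix a class $\HH$ of finite dimension $d\geq1$ and put $n=3d$. For a sample $T$ of length $n$, let $V(T)=\min_{h\in\HH}\err_T(h)$. For shorter samples, let
\begin{align}
V(T)=\min_{x\in\X}\,\max_{y\in\{0,1\}}V\big(T\circ(x,y)\big),
\end{align}
where $\circ$ denotes concatenation. Thus $V(T)\leq v$ if and only if there is a tree of depth $n-|T|$ such that, for each of its paths $\sigma$, some $h\in\HH$ has $\err_{T\circ\sigma}(h)\leq v$. Two properties follow at once.
\begin{enumerate}
\item[(V1)] Flipping $j$ labels of $T$ changes $V(T)$ by at most $j$.
\item[(V2)] If $V(T\circ\sigma)\leq v$ for every path $\sigma$ of some tree of depth at most $n-|T|$, then $V(T)\leq v$.
\end{enumerate}

\begin{definition}
For an integer $0\leq r<n$, let $\F_r$ be the set of hypotheses $g$ such that $V(T)\leq r/100$ for every sample $T$ of length $n-r$ labeled by $g$. Let $\F=\bigcup_r\F_r$. For $g\in\F$, let $\rk(g)$ be the largest $r$ with $g\in\F_r$.
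\end{definition}

Note that $\HH\subseteq\F_0$, and that the rank does not depend on the data.

\section{Littlestone Dimension $d$ Implies\\ Output Entropy $O(d)$}\label{sec:main}

Algorithm $A_b$ minimizes the number of training mistakes after subtracting a bonus for rank. It has an integer parameter $b\geq1$. The choice $b=1$ suffices for everything except the second part of Corollary~\ref{cor:list}.

\begin{algorithm}
\caption{Algorithm $A_b$}
\begin{algorithmic}
\Require a sample $S$
\State $a\gets b\lceil20\ln(en)\rceil$
\State Choose, by any fixed rule, a hypothesis $g\in\F$ that maximizes the score $a\cdot\rk(g)-\err_S(g)$
\If{the score of $g$ is nonnegative}
\State Output $g$
\Else
\State Output a fixed default hypothesis
\EndIf
\end{algorithmic}
\end{algorithm}

Scores are integers less than $an$, so a maximizer exists. On a sample labeled by a member of $\HH$ the algorithm does not default, and its output makes fewer than $an$ mistakes.

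\begin{theorem}\label{thm:main}
Let $\HH$ have Littlestone dimension $d\geq1$, let $D$ be any distribution, and let $S\sim D^m$.
\begin{enumerate}
\item For every $m$, the law of $A_b(S)$ is discrete and
\begin{align}
I(S;A_b(S))=H(A_b(S))\leq40d.
\end{align}
\item Let $\epsilon,\delta\in(0,1)$. If $D$ is realizable and
\begin{align}\label{eq:m}
m\geq\frac{8ad+10\ln(2/\delta)}{\epsilon},
\end{align}
then there is a list of at most $2^{38d}\delta^{-1/(4b)}$ hypotheses, each with $L_D<\epsilon$, that contains $A_b(S)$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof1}. In particular, $A_1$ PAC learns $\HH$ with sample complexity~\eqref{eq:sample}, without being told $\epsilon$ or $\delta$.

\begin{corollary}\label{cor:list}
For every realizable $D$ the following hold.
\begin{enumerate}
\item (Global stability.) Given $O(d\log(2d)/\epsilon)$ examples, $A_1$ returns some fixed hypothesis with $L_D<\epsilon$ with probability at least $2^{-40d}$.
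\item (List replicability.) Let $b=\lceil\log(1/\delta)/d\rceil$. Given $O((d+\log(1/\delta))\log(2d)/\epsilon)$ examples, with probability at least $1-\delta$ the output of $A_b$ lies in a fixed list of at most $2^{40d}$ hypotheses with $L_D<\epsilon$.
\end{enumerate}
\end{corollary}

Both parts are instances of item 2. For the first, take $\delta=1/2$ and the most likely member of the list.

\begin{theorem}\label{thm:ic}
Every class $\HH$ of finite Littlestone dimension $d\geq1$ satisfies
\begin{align}
IC(\HH)=0\qquad\text{and}\qquad\ICd(\HH)\leq40d.
\end{align}
For every $d\geq1$, some class of Littlestone dimension $d$ has $\ICd(\HH)\geq d$.
\end{theorem}

The proof is in Section~\ref{sec:proof2}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

We use four lemmas. The first two show that the majority vote of a well spread distribution has high rank. The third shows that the output of $A_b$ is unlikely to be so spread, because it must score at least as well as that vote. The fourth iterates this to find a likely output.

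\begin{lemma}\label{lem:dim}
$\Ldim(\F_r)<n-r$ for every $0\leq r<n$.
\end{lemma}

\begin{proof}
Suppose that $\F_r$ shatters a tree of depth $n-r$. Each of its paths has $V\leq r/100$, so $V(\emptyset)\leq n/100$ by (V2). Hence there is a tree of depth $n$ on each path of which some $h\in\HH$ makes at most $n/100$ errors.

For a path $(x_i,y_i)_{i\leq n}$ of this tree, fix such an $h$. Let $J_1=\{i:h(x_i)\neq y_i\}$, and let $J_2$ be the set of rounds in which the SOA for $\HH$ errs on $(x_i,h(x_i))_{i\leq n}$. Then $|J_1|\leq n/100$, and $|J_2|\leq n/3$ by (F2).

The pair $(J_1,J_2)$ determines the path. Indeed, suppose that $x_j$, $y_j$ and $h(x_j)$ are known for $j<i$. The tree gives $x_i$, the prediction of the SOA and $J_2$ give $h(x_i)$, and $J_1$ then gives $y_i$. With $h_2$ the binary entropy function, it follows that
\[
2^n\leq\sum_{j\leq n/100}\binom nj\sum_{j\leq n/3}\binom nj\leq2^{n(h_2(1/100)+h_2(1/3))}.
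\]
This is false, since $h_2(1/100)<0.0808$ and $h_2(1/3)<0.9183$.
\end{proof}

\begin{lemma}\label{lem:vote}
Let $\G\subseteq\F_r$ have dimension $t\geq1$, and let $\rho\leq t/(200n)$. Let $\nu$ be a probability measure on $\G$ under which every subclass of dimension less than $t$ has measure at most $\rho$. Then there is $c\in\F_{r+t}$ such that
\begin{align}\label{eq:good}
\nu\{g:g(x)\neq c(x)\}\leq\rho\quad\text{for all }x\in\X.
\end{align}
\end{lemma}

\begin{proof}
By (F1), we can choose $c(x)$ so that $\{g\in\G:g(x)\neq c(x)\}$ has dimension less than $t$. This gives~\eqref{eq:good}. By Lemma~\ref{lem:dim}, $r+t<n$.

Let $T$ be a sample of length $n-r-t$ labeled by $c$. Then $\E_{g\sim\nu}\err_T(g)\leq\rho n\leq t/200$. By Markov's inequality, the class
\[
\G'=\{g\in\G:\err_T(g)\leq t/100\}
\]
has measure at least $1/2>\rho$. It therefore shatters a tree of depth $t$.

Take a path $\sigma$ of this tree and $g\in\G'$ that labels it. Relabeling $T$ by $g$ flips at most $t/100$ labels, and turns $T\circ\sigma$ into a sample of length $n-r$ labeled by $g\in\F_r$. By (V1), $V(T\circ\sigma)\leq(r+t)/100$. By (V2), $V(T)\leq(r+t)/100$. As $T$ was arbitrary, $c\in\F_{r+t}$.
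\end{proof}

Now fix $D$ and $m$, and write $\hat g=A_b(S)$. Let $U$ be uniform on $[0,1]$ and independent of $S$; it is used only in the analysis. In the next two lemmas, $E$ is an event determined by $(S,U)$.

\begin{lemma}\label{lem:descent}
Let $\G$ be a class of dimension $t\geq1$ all of whose members have rank $r$. Suppose that $\Pr[E]=w>0$, and that on $E$ the algorithm does not default and $\hat g\in\G$. Then some $\G'\subseteq\G$ of dimension less than $t$ satisfies
\begin{align}
\Pr[E,\ \hat g\in\G']\geq\frac{t}{256n}\,w^{1+4/(at)}.
\end{align}
\end{lemma}

\begin{proof}
Put $q=\lfloor128\,w^{-4/(at)}\rfloor$ and $\rho=t/(2qn)$. Then
\begin{align}\label{eq:q}
q\geq128,\qquad q^{-at/4}<w,
\end{align}
and $\frac{t}{256n}w^{4/(at)}\leq\rho\leq\frac{t}{256n}$. Suppose that the conclusion fails. Lemma~\ref{lem:vote} then applies to the law $\nu$ of $\hat g$ given $E$. It yields a fixed hypothesis $c$ of rank at least $r+t$ that satisfies~\eqref{eq:good}.

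\smallskip
\noindent\textit{The output corrects many mistakes of $c$.}
Let $N=\err_S(c)$, and let $u$ be the number of these $N$ examples on which $\hat g$ differs from $c$. On the other $N-u$ examples $\hat g$ errs too, so $N-u\leq\err_S(\hat g)$. On $E$, the score of $\hat g$ is at least that of $c$, which gives
\[
u\geq N-\err_S(\hat g)\geq at.
\]
The score of $\hat g$ is also nonnegative, so
\[
N\leq u+ar\leq u(1+r/t)\leq un/t,
\]
where we used $r+t<n$. Hence, on $E$,
\begin{align}\label{eq:uN}
u\geq u_N:=\max\{at,\,Nt/n\}.
\end{align}

\noindent\textit{It corrects few fresh mistakes of $c$.}
Since $N>0$ on $E$, we have $L_D(c)>0$. Let $Q$ be $D$ conditioned on $c(x)\neq y$. Form an array with $N$ rows and $q$ columns. Put the $i$th example of $S$ mislabeled by $c$ in a uniformly random cell of row $i$, independently for each $i$, and call that cell \emph{real}. Fill the remaining \emph{ghost} cells with independent draws from $Q$.

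Given $E$, the expected fraction of ghost cells on which $\hat g$ differs from $c$ is
\[
\E_{g\sim\nu}\Pr_{(x,y)\sim Q}[g(x)\neq c(x)]\leq\rho,
\]
by~\eqref{eq:good}. With conditional probability at least $1/2$, there are therefore at most $2\rho qN=Nt/n\leq u_N$ such cells.

Let $B$ be the event that some $g\in\G$ differs from $c$ on at least $u_N$ real cells and on at most $u_N$ ghost cells. Together with~\eqref{eq:uN}, we have shown that $\Pr[B]\geq w/2$.

\smallskip
\noindent\textit{Upper bound on $\Pr[B]$.}
We no longer condition on $E$. Given $N$, the entries of the array are i.i.d.\ with law $Q$, and they are independent of the positions of the real cells. Fix $N$ and the entries. We may assume $N\geq at$, as otherwise $B$ is impossible.

By (F3), at most $(eqN/t)^t$ sets of cells arise as the set $W$ on which some $g\in\G$ differs from $c$. For $W$ to witness $B$, it must contain at least $v=\max\{u_N,|W|/2\}$ real cells. Any $j$ given cells are all real with probability at most $q^{-j}$. So $W$ witnesses $B$ with probability at most
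\[
2^{|W|}q^{-v}\leq(4/q)^{v}\leq(4/q)^{u_N}.
\]
From $N\leq nu_N$ and $ez\leq e^z$ we get
\[
(eqN/t)^t\leq(qn)^t(eu_N/t)^t\leq(qn)^te^{u_N}.
\]
Since $q\geq128$, we have $4e/q\leq q^{-1/2}$. A union bound now gives
\[
\Pr[B]\leq(qn)^tq^{-at/2}.
\]
Finally, $a\geq20+20\ln n$ implies $q^{a/4}\geq q^5n\geq2qn$. Thus
\[
w\leq2\Pr[B]\leq(2qn)^tq^{-at/2}\leq q^{-at/4},
\]
which contradicts~\eqref{eq:q}.
\end{proof}

Put $K=2^{30d}$ and $\gamma=1+1/(4b)$.

\begin{lemma}\label{lem:atom}
If $\Pr[E]=w>0$, then some hypothesis $g$ satisfies $\Pr[E,\ \hat g=g]\geq(w/K)^\gamma$.
\end{lemma}

\begin{proof}
Split $E$ into $n+1$ parts, according to whether the algorithm defaults and, if it does not, the rank of $\hat g$. One part has probability at least $w/(n+1)$. If it is the default part, we are done.

Otherwise, start from this part and the class of all hypotheses of the corresponding rank. By Lemma~\ref{lem:dim}, this class has dimension less than $n$. Apply Lemma~\ref{lem:descent} repeatedly, each time passing to the subclass $\G'$ and intersecting the event with $\{\hat g\in\G'\}$. The probability stays positive, so the process ends with a class $\{g\}$ of dimension $0$.

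Write the probability of the current event as $2^{-z}$. A step at dimension $t$ replaces $z$ by at most
\[
\Big(1+\frac4{at}\Big)z+\log\frac{256n}{t},
\]
and each $t\in\{1,\dots,n-1\}$ occurs at most once. The final value of $z$ is therefore at most
\[
\prod_{t=1}^{n-1}\Big(1+\frac4{at}\Big)\cdot\Big(\log\frac{n+1}{w}+\sum_{t=1}^{n-1}\log\frac{256n}{t}\Big).
\]
The product is at most $\exp(4\ln(en)/a)\leq e^{1/(5b)}\leq\gamma$. The sum equals $8(n-1)+\log(n^n/n!)$, which is at most $9.5n-8$ because $n^n/n!\leq e^n$. Also $\log(n+1)\leq8+n/2$. Hence $z\leq\gamma(10n+\log(1/w))=\gamma\log(K/w)$.
\end{proof}

We can now prove the theorem. Let $p_g=\Pr[\hat g=g]$. For $\tau>0$, consider the event $E=\{Up_{\hat g}\leq\tau\}$. Every $g$ has $\Pr[E,\ \hat g=g]=\min\{p_g,\tau\}\leq\tau$. Lemma~\ref{lem:atom} thus gives $\Pr[E]\leq K\tau^{1/\gamma}$, that is,
\begin{align}\label{eq:key}
\Pr[p_{\hat g}\leq\tau]+\tau\,\big|\{g:p_g>\tau\}\big|\leq K\tau^{1/\gamma}.
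\end{align}

\noindent\textit{Entropy.}
Letting $\tau\to0$ shows that $p_{\hat g}>0$ almost surely, so the law of $\hat g$ is discrete. By~\eqref{eq:key}, the variable $Y=\log(1/p_{\hat g})$ satisfies
\begin{align}\label{eq:tail}
\Pr[Y\geq\gamma(30d+s)]\leq2^{-s}\qquad(s\geq0).
\end{align}
Integrating, and using $\gamma\leq5/4$, we obtain
\[
H(\hat g)=\E Y\leq\gamma(30d+\log e)\leq40d.
\]
As $\hat g$ is a function of $S$, this proves item 1.

\smallskip
\noindent\textit{The list.}
Take $\tau=(\delta/(2K))^\gamma$ and $\Lambda=\{g:p_g>\tau\}$. By~\eqref{eq:key}, $\Pr[\hat g\notin\Lambda]\leq\delta/2$ and
\[
|\Lambda|\leq K(2K/\delta)^{\gamma-1}\leq2^{38d}\delta^{-1/(4b)}.
\]
Let $D$ be realizable and assume~\eqref{eq:m}. Almost surely, $\err_S(\hat g)\leq3ad\leq\epsilon m/2$. By the Chernoff bound, a fixed $g$ with $L_D(g)\geq\epsilon$ makes so few mistakes with probability at most $e^{-\epsilon m/8}$. Since $a\geq40$, condition~\eqref{eq:m} gives $|\Lambda|e^{-\epsilon m/8}\leq\delta/2$. So the list $\{g\in\Lambda:L_D(g)<\epsilon\}$ contains $\hat g$ with probability at least $1-\delta$. This proves item 2. \hfill$\square$

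\subsection{Proof of Theorem~\ref{thm:ic}}\label{sec:proof2}

Theorem~\ref{thm:main} with $b=1$ gives $\ICd(\HH)\leq40d$.

\smallskip
\noindent\textit{Randomized learners.}
Fix $k\geq1$. Let $R_k$ cut its sample into $k$ disjoint blocks of size $\lfloor m/k\rfloor$, and return the output of $A_1$ on a uniformly random block. For each $k$, this is a PAC learner.

Let $p$ be the law of the output of $A_1$ on one block, and let $\tilde p_g$ be the fraction of blocks on which $A_1$ returns $g$. Then $\tilde p$ is the law of $R_k(S)$ given $S$. Moreover, $\E\tilde p_g=p_g$ and $\E\tilde p_g^2\leq p_g^2+p_g/k$. Jensen's inequality, under the measure with density $\tilde p_g/p_g$, gives
\begin{align*}
I(S;R_k(S))&=\sum_g\E\Big[\tilde p_g\log\frac{\tilde p_g}{p_g}\Big]\\
&\leq\sum_gp_g\log\Big(1+\frac1{kp_g}\Big)
\leq\frac{\log e}{\sqrt k}\sum_g\sqrt{p_g},
\end{align*}
where the last step uses $\ln(1+z)\leq\sqrt z$. By~\eqref{eq:tail} with $\gamma=5/4$,
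\[
\sum_g\sqrt{p_g}=\E\,2^{Y/2}\leq\frac{2^{15\gamma d}}{1-\gamma/2}\leq\frac83\,2^{19d}.
\]
Thus $I(S;R_k(S))\leq2^{19d+2}/\sqrt k$ for all $m$ and $D$. Taking the infimum over $k$ yields $IC(\HH)=0$.

\smallskip
\noindent\textit{The lower bound.}
We use the following consequence of the local Borsuk--Ulam theorem~\cite{CCMY}. If finitely many open sets cover the sphere of dimension $\ell\geq1$, and none contains two antipodal points, then some point lies in at least $(\ell+2)/2$ of them.

Let $M=2^{d+1}-1$ and $\X=\{0,1\}^M$, and let $\HH$ consist of the $M$ coordinate functions. Every split of $\HH$ into two parts is induced by a point, so $\Ldim(\HH)=\lfloor\log M\rfloor=d$. The set
\[
\Sigma=\Big\{v\in\RR^M:\sum_iv_i=0,\ \max_iv_i-\min_iv_i=1\Big\}
\]
is the unit sphere of a norm on a space of dimension $M-1$, and so is a sphere of dimension $M-2$.

For $v\in\Sigma$, define $D_v$ as follows. Draw $s$ uniformly between $\min_iv_i$ and $\max_iv_i$, and put $x_i=\mathbf1[v_i>s]$. Return $(x,1)$ or $(\bar x,0)$ with equal probability, where $\bar x$ is the complement of $x$. A coordinate at which $v$ is largest realizes $D_v$. The map $v\mapsto D_v$ is continuous, and $D_{-v}$ is $D_v$ with all labels flipped.

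Let $\A$ be a deterministic PAC learner, and let $m\geq m(1/2,\delta)$. Write $p_g(v)=\Pr_{S\sim D_v^m}[\A(S)=g]$. The sets
\[
O_g=\{v:L_{D_v}(g)<1/2,\ p_g(v)>2^{-d}\}
\]
are open. None contains antipodal points, since $L_{D_{-v}}(g)=1-L_{D_v}(g)$. If they covered $\Sigma$, some $v$ would lie in at least $\lceil M/2\rceil=2^d$ of them, and $\sum_gp_g(v)$ would exceed $1$.

So there is $v$ for which every $g$ with $L_{D_v}(g)<1/2$ has $p_g(v)\leq2^{-d}$. These hypotheses have total probability at least $1-\delta$. Hence $I(S;\A(S))=H(\A(S))\geq(1-\delta)d$ under $D_v$. Letting $\delta\to0$ completes the proof. \hfill$\square$

\section{A Nearly Optimal Sample Size\\ for Vanishing Information}\label{sec:trade}

Our bound for $R_k$ becomes small only when $k$ is exponential in $d$. At fixed accuracy, far fewer examples suffice. Call an algorithm \emph{accurate on $m$ examples} if $\Pr_{S\sim D^m}[L_D(\A(S))\leq1/16]\geq15/16$ for every realizable $D$.

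\begin{prop}\label{prop:trade}
Let $d\geq1$ and $0<\beta\leq1$.
\begin{enumerate}
\item Every class of Littlestone dimension $d$ has a randomized algorithm that is accurate on $m=O\big(\frac{d^2}{\beta}\log^2\frac{2d}{\beta}\big)$ examples and has $I(S;\A(S))\leq\beta$ for every $D$.
\item For some class of Littlestone dimension $d$, every algorithm that is accurate on $m$ examples has $I(S;\A(S))\geq d^2/(80m)$ for some realizable $D$.
\end{enumerate}
\end{prop}

For item 1 we start from a private learner. Let $P_S$ denote its output law on $S$. It is $(\xi,\zeta)$-differentially private if $P_S(W)\leq e^\xi P_{S'}(W)+\zeta$ for all sets $W$ whenever $S$ and $S'$ differ by inserting or deleting one example. By~\cite[Theorem~1]{MY}, for $0<\xi\leq1$ and $\zeta,\epsilon,\delta\in(0,1)$, every class of dimension $d$ has such a learner with error at most $\epsilon$, confidence $1-\delta$, and sample complexity
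\begin{align}\label{eq:MY}
O\!\left(\frac{d\log(d/(\epsilon\xi\zeta))+\log(1/\delta)}{\epsilon\xi}\right).
\end{align}
Privacy with $\zeta>0$ controls information only outside an exceptional event~\cite{RRST}. We therefore truncate the output law, and then apply the leave-one-out bound of Feldman and Steinke~\cite{FS}. Item 2 adapts the Fisher information and fingerprinting arguments of~\cite{BO,Liv}.

\begin{proof}
\textit{Upper bound.} Put $\xi=\sqrt{\beta/(42m)}$ and $\zeta=\xi^2/(2m)$, and take $\epsilon=1/16$ and $\delta=1/32$. Then $m$ exceeds~\eqref{eq:MY} as soon as $\sqrt{\beta m}\geq Cd\log(2dm/\beta)$ for an absolute constant $C$. This holds for some $m$ of the stated order.

Let $S_{-i}$ be $S$ without its $i$th example $Z_i$. Taking minima of densities, define the measure
\[
\mu_S=\min\{P_S,\ e^\xi P_{S_{-1}},\dots,e^\xi P_{S_{-m}}\}.
\]
By privacy, its mass is at least $1-m\zeta=1-\xi^2/2$. Our algorithm $\A$ draws from the normalization $P'_S$ of $\mu_S$. It is accurate because $P'_S\leq2P_S$.

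Fix $S$ and $i$, and let $f$ be the density of $P'_S$ with respect to $Q=P_{S_{-i}}$. Then $f\leq e^\xi/(1-\xi^2/2)\leq1+5\xi$. In the other direction,
\begin{align*}
\int(e^{-\xi}-f)_+\,dQ&\leq\int(e^{-\xi}Q-P_S)_++\int(P_S-\mu_S)\\
&\leq\zeta+m\zeta\leq\xi^2.
\end{align*}
Since $(1-f)_+^2\leq2\xi^2+2(e^{-\xi}-f)_+$, the two estimates give $\int(f-1)^2dQ\leq29\xi^2$. Therefore $\KL(P'_S\|P_{S_{-i}})\leq29\xi^2\log e\leq42\xi^2$. By the chain rule and the independence of the examples,
\begin{align*}
I(S;\A(S))&\leq\sum_iI(Z_i;\A(S)\mid S_{-i})\\
&\leq\sum_i\E\,\KL(P'_S\|P_{S_{-i}})\leq42m\xi^2=\beta.
\end{align*}

\noindent\textit{Lower bound.} Let $\HH$ consist of all functions on $\{0,1,\dots,d\}$ that vanish at $0$. For $\theta\in[-\pi/2,\pi/2]^d$, define a realizable distribution $D_\theta$ as follows. Draw an index $j$ uniformly from $\{1,\dots,d\}$. Return $(j,\mathbf1[\theta_j>0])$ with probability $\sin^2\theta_j$, and $(0,0)$ otherwise.

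Let $\hat h=\A(S)$ and $f_j(\theta)=\Pr[\hat h(j)=1]$. As a function of $\theta_j$, this is continuous and piecewise smooth. Put $o_j=\int|\partial_jf_j|\,d\theta_j$. The contributions of the point $j$ to the expected error at $\theta_j$ and at $-\theta_j$ sum to at least $(1-o_j)\sin^2\theta_j/d$. An accurate algorithm has expected error at most $1/8$. Averaging over uniform $\theta$ and $j$ therefore gives $(1-\E o_j)/4\leq1/8$. Hence $\E|\partial_jf_j|\geq1/(2\pi)$, and
\begin{align}\label{eq:deriv}
\E_\theta\sum_j(\partial_jf_j)^2\geq\frac{d}{4\pi^2}.
\end{align}

Now fix $\theta$ with no coordinate in $\{0,\pm\pi/2\}$. Let $J$ be the sequence of the $m$ indices drawn, and let $S^{(j)}$ be the subsample drawn with index $j$. Let $s_j$ be the derivative in $\theta_j$ of the natural log-likelihood of $(J,S)$. It is a function of $(J,S^{(j)})$, with $\E[s_j\mid J]=0$. The Bernoulli family with mean $\sin^2\theta_j$ has Fisher information $4$, so $\E s_j^2=4m/d$. Writing
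\[
\Delta_j=\E[\hat h(j)\mid J,S^{(j)}]-\E[\hat h(j)\mid J],
\]
we have $\partial_jf_j=\E[\hat h(j)s_j]=\E[\Delta_js_j]$. The Cauchy--Schwarz and Pinsker inequalities give
\[
(\partial_jf_j)^2\leq\frac{4m}{d}\,\E\Delta_j^2\leq\frac{2m}{d}\,I(S^{(j)};\hat h\mid J).
\]
The subsamples are independent given $J$, and $\hat h$ depends on $J$ only through $S$. Thus
\[
\sum_jI(S^{(j)};\hat h\mid J)\leq I(S;\hat h\mid J)\leq I(S;\hat h).
\]
With~\eqref{eq:deriv}, this yields $\E_\theta I(S;\hat h)\geq d^2/(8\pi^2m)>d^2/(80m)$.
\end{proof}

Two questions remain. We do not know the best constant in Theorem~\ref{thm:ic}, which lies between $1$ and $40$. Nor do we know whether entropy $O(d)$ can be achieved without the factor $\log(2d)$ in~\eqref{eq:sample}.

\begin{thebibliography}{99}

\bibitem{XR} A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{NeurIPS}, 2017.

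\bibitem{BMNSY} R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer, and A.~Yehudayoff, ``Learners that use little information,'' in \emph{ALT}, 2018.

\bibitem{Lit} N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol.~2, 1988.

\bibitem{LM} R.~Livni and S.~Moran, ``A limitation of the PAC-Bayes framework,'' in \emph{NeurIPS}, 2020.

\bibitem{MSS} S.~Moran, H.~Schefler, and J.~Shafer, ``The Bayesian stability zoo,'' in \emph{NeurIPS}, 2023.

\bibitem{PNG} A.~Pradeep, I.~Nachum, and M.~Gastpar, ``Finite Littlestone dimension implies finite information complexity,'' arXiv:2206.13257, 2022.

\bibitem{BHLT} A.~Blondal, P.~Hatami, C.~Lalov, and S.~Tretiak, 2026. The bounds are quoted from the account in~\cite[Sec.~1.4]{Zha}.

\bibitem{CCMY} Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff, ``Local Borsuk--Ulam, stability, and replicability,'' in \emph{STOC}, 2024.

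\bibitem{UML} S.~Shalev-Shwartz and S.~Ben-David, \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem{BLM} M.~Bun, R.~Livni, and S.~Moran, ``An equivalence between private classification and online prediction,'' in \emph{FOCS}, 2020.

\bibitem{CMY} Z.~Chase, S.~Moran, and A.~Yehudayoff, ``Replicability and stability in learning,'' arXiv:2304.03757, 2023.

\bibitem{Zha} G.~Zhang, ``Sharp logarithmic-product bounds for list replicability of sign matrices,'' arXiv:2611.10408, 2026.

\bibitem{MY} S.~Moran and C.~Yan, ``Nearly linear private learning of Littlestone classes,'' arXiv:2610.23160, 2026.

\bibitem{GGKM} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi, ``Sample-efficient proper PAC learning with approximate differential privacy,'' in \emph{STOC}, 2021.

\bibitem{Lyu} X.~Lyu, ``Private learning of Littlestone classes, revisited,'' in \emph{STOC}, 2026.

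\bibitem{MS} M.~Malliaris and S.~Shelah, ``Regularity lemmas for stable graphs,'' \emph{Trans. Amer. Math. Soc.}, vol.~366, 2014.

\bibitem{BPS} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz, ``Agnostic online learning,'' in \emph{COLT}, 2009.

\bibitem{SSC} ``Stable sample compression and recursive teaching at finite Littlestone dimension,'' arXiv:2612.25536, 2026.

\bibitem{RRST} R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar, ``Max-information, differential privacy, and post-selection hypothesis testing,'' in \emph{FOCS}, 2016.

\bibitem{FS} V.~Feldman and T.~Steinke, ``Calibrating noise to variance in adaptive data analysis,'' in \emph{COLT}, 2018.

\bibitem{BO} L.~P.~Barnes and A.~\"Ozg\"ur, ``Fisher information and mutual information constraints,'' in \emph{ISIT}, 2021.

\bibitem{Liv} R.~Livni, ``Information theoretic lower bounds for information theoretic upper bounds,'' arXiv:2302.04925, 2023.

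\end{thebibliography}
\end{document}
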